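# Simultaneous Confidence Bands for Autocorrelations under Asymptotic Normality Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence bands for $H$ autocorrelations usually rest on two hypotheses: a central limit theorem and a consistent estimator of its covariance matrix. We study the cost of dropping the second for strictly stationary ergodic series. Under Bartlett's formula the classical Bonferroni band remains valid. Under the general covariance formula the cost at level $1-\alpha$ is governed by $g=\min\{\sqrt{H/\alpha},1/\alpha\}$. We construct a band that is asymptotically valid for each such process. At regular processes (geometrically mixing, with all moments) its half-width converges to at most $2g\,z_{1-\alpha/(4H)}$ standard errors. Conversely, there is an absolute constant $c>0$ such that, for small $\alpha$, no band with this validity has half-width at most $c\,g\,z_{1-\alpha/2}$ standard errors with probability tending to one at all regular processes. The bounds match up to constants when $H$ is at most a fixed power of $1/\alpha$. For the median half-width we prove the lower bound $c\,g$.

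*Keywords:* Autocorrelogram, confidence bands, long-run variance, lower bounds, space-filling curves.

## 1 Introduction

A correlogram is most informative when it comes with a band that covers the first $H$ autocorrelations jointly. Hassler, Pohle and Zahn (2025), henceforth HPZ, supply two kinds of such bands. Their classical bands use Bartlett's covariance formula. Their robust bands use the general formula of Romano and Thombs (1996), and the Bonferroni version extends $z_{1-\alpha/(2H)}$ standard errors to each side, where $z_\beta$ is the standard normal $\beta$-quantile. The coverage result, their Corollary 1, assumes asymptotic normality and, separately, a consistent variance estimator.

We ask how far this result can be improved by removing the second assumption. Coverage alone is easy to retain, since any band around the sample autocorrelations that shrinks more slowly than $T^{-1/2}$ will do. The question is how wide a band that is valid under asymptotic normality alone must be *when the data are in fact well behaved*. We work with strictly stationary ergodic series and take well behaved to mean geometrically mixing with all moments. The answer involves

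$$g(H,\alpha):=\min\{\sqrt{H/\alpha},\,1/\alpha\}.$$

There are three findings. First, under Bartlett's formula the classical Bonferroni band needs no consistency assumption. Second, a robust band needs none either, if its critical value is inflated by a factor of order $g$ and it is combined with a diagnostic check. Third, for small $\alpha$ the factor $g$ is unavoidable for every band, however it is centred or calibrated. In particular, for $H\le1/\alpha$ the best limiting critical value is of order $\sqrt{(H/\alpha)\log(1/\alpha)}$. In this range simultaneity costs a factor of order $\sqrt H$, whereas with a consistent variance estimator it costs a bounded factor.

Existing procedures assume more than a central limit theorem (CLT). Lobato, Nankervis and Savin (2002), Xiao and Wu (2014) and Zhang, Paparoditis and Politis (2021) impose weak dependence. Self-normalisation (Shao, 2010) uses a functional CLT, and subsampling (Politis and Romano, 1994) uses strong mixing. The closest negative results are those of Pötscher (2002), on uniform inference for long-run variances, and Müller (2007), on the fragility of consistent equivariant estimators. In both, the unfavourable process may change with the sample size. We demand coverage only for each fixed process, and our counterexample is a single stationary process obeying the CLT. We know of no earlier work that determines the order of the optimal width under this requirement.

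The lower bound uses processes whose increments have Brownian marginals but which are not Brownian, in the spirit of Föllmer, Wu and Yor (2000). We build them from Hilbert's space-filling curve and from approximate helices of the kind studied by Kahane (1981), Assouad (1983) and Talagrand (1992). They are combined in stages, a method familiar from Ornstein and Weiss (1990).

Section 2 sets up the problem. Section 3 gives the valid bands, Section 4 the lower bound, and Section 5 concludes. All proofs are in the Appendix.

## 2 Confidence Bands under Asymptotic Normality

Limits are taken as $T\to\infty$ with $H$ and $\alpha$ fixed. We write $|\cdot|$ for the Euclidean or Frobenius norm. The centred normal law with covariance $\Sigma$ is $\mathcal N(\Sigma)$; if $\Sigma$ is random, this denotes the corresponding mixture. Constants $C$ may change from line to line.

Let $\{y_t\}$ have mean $\mu$, variance $\gamma(0)>0$ and autocorrelations $\boldsymbol\rho=(\rho(1),\dots,\rho(H))'$. Hats denote the usual mean-corrected sample versions. Put $w_{h,t}=(y_t-\mu)(y_{t-h}-\mu)$ and $\mathbf w_t=(w_{0,t},\dots,w_{H,t})'$. Let $\mathbf u_t$ have entries

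$$u_{h,t}=\{w_{h,t}-\rho(h)w_{0,t}\}/\gamma(0),\qquad h=1,\dots,H.$$

**Assumption 1.** *The process is strictly stationary and ergodic with finite fourth moments, and $\sum_d\operatorname{Cov}(\mathbf w_t,\mathbf w_{t+d})$ converges. The long-run covariance matrix $\mathbf B^*=(b^*_{gh})$ of $\mathbf u_t$ is positive definite, and $\sqrt T(\hat{\boldsymbol\rho}-\boldsymbol\rho)\xrightarrow{d}\mathcal N(\mathbf B^*)$.*

This is Assumption 1 of HPZ with strict stationarity and ergodicity added.

**Lemma 1.** *Under Assumption 1, $\bar y-\mu=o_p(T^{-1/4})$ and $T^{-1/2}\sum_{t=1}^T\mathbf u_t\xrightarrow{d}\mathcal N(\mathbf B^*)$.*

A *band* is a product $CB=I_{1,T}\times\dots\times I_{H,T}$ of intervals that depend measurably on $y_1,\dots,y_T$. It is *valid* if $\liminf P(\boldsymbol\rho\in CB)\ge1-\alpha$ for each process satisfying Assumption 1. Such a process is *regular* if all its moments are finite and its strong mixing coefficients decay geometrically. The half-width at lag $h$, in standard errors, is

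$$W_{h,T}:=\tfrac12\operatorname{length}(I_{h,T})\sqrt{T/b^*_{hh}}.$$

## 3 Bands without a Consistency Assumption

### 3.1 Classical Bands

Bartlett's formula gives $b_{hh}=\sum_{k\ge1}\{\rho(k+h)+\rho(k-h)-2\rho(k)\rho(h)\}^2$. The estimator $\hat b_{hh}$ of Mélard and Roy (1987), used by HPZ, sums over $k<T$ and replaces each $\rho(j)$ by $(1-|j|/L)_+\hat\rho(j)$. Being a sum of squares, it cannot be too small in the limit.

**Proposition 1.** *Let Assumption 1 hold with $\mathbf B^*$ given by Bartlett's formula, and let $L\to\infty$. Then the band $\hat\rho(h)\pm z_{1-\alpha/(2H)}(\hat b_{hh}/T)^{1/2}$, $h\le H$, has asymptotic coverage at least $1-\alpha$.*

### 3.2 Robust Bands

Let $\hat{\mathbf u}_t$, $t>H$, be $\mathbf u_t$ with $\mu,\gamma(0),\boldsymbol\rho$ replaced by their sample versions. Form $J=\lfloor(T-H)/L\rfloor$ consecutive batches of length $L=\lfloor T^{1/3}\rfloor$. Let $\hat{\mathbf U}_j$ be the sum over batch $j$, divided by $\sqrt L$. Define

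$$\tilde{\mathbf B}=\frac1J\sum_{j=1}^J\hat{\mathbf U}_j\hat{\mathbf U}_j',\qquad \hat\varphi_k(\omega)=\frac1J\sum_{j=1}^{J-k}\cos\{\omega'(\hat{\mathbf U}_{j+1}+\dots+\hat{\mathbf U}_{j+k})\},$$

$$\hat\Delta=\sum_{k\ge1}2^{-k}\int_{\mathbb R^H}\big|\hat\varphi_k(\omega)-e^{-k\omega'\tilde{\mathbf B}\omega/2}\big|\,e^{-|\omega|^2}d\omega .$$

The statistic $\hat\Delta$ checks whether sums of $k$ batches look normal with covariance $k\tilde{\mathbf B}$. With $\kappa=g(H,\alpha/2)\,z_{1-\alpha/(4H)}$, set

$$I_{h,T}=\begin{cases}\big[\hat\rho(h)\pm\kappa(\tilde b_{hh}/T)^{1/2}\big]&\text{if }\hat\Delta\le1/\log T,\\ \big[\hat\rho(h)\pm T^{-1/2}\log T\big]&\text{otherwise.}\end{cases}\tag{1}$$

**Proposition 2.** *For all $H\ge1$ and $\alpha\in(0,1)$, the band (1) is valid. At every regular process, $W_{h,T}\xrightarrow{p}\kappa$ for all $h\le H$.*

## 4 A Lower Bound for All Bands

### 4.1 Main Result

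**Proposition 3.** *There are absolute constants $c,\alpha_0>0$ with the following property. Let $H\ge1$ and $\alpha\le\alpha_0$. Suppose a band satisfies one of these conditions:*

*(i) $\liminf P\{W_{h,T}\le c\,g(H,\alpha)\}\ge1/2$ for every regular process and every $h\le H$;*

*(ii) $P\{W_{h,T}\le c\,g(H,\alpha)z_{1-\alpha/2}\}\to1$ for every regular process and every $h\le H$.*

*Then there is a process satisfying Assumption 1, with standard normal marginals and $\rho(h)=0$ for $h>H$, for which $\limsup P(\boldsymbol\rho\notin CB)\ge2\alpha$.*

Condition (i) concerns the median width. It therefore covers bands whose width stays random in the limit, such as self-normalised ones.

Let $\kappa^*(H,\alpha)$ be the infimum of all $w$ such that some valid band has $P(W_{h,T}\le w)\to1$ for all regular processes and all $h\le H$.

**Corollary 1.** *For $\alpha\le\alpha_0$ and all $H\ge1$,*

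$$c\,g(H,\alpha)\,z_{1-\alpha/2}\le\kappa^*(H,\alpha)\le2\,g(H,\alpha)\,z_{1-\alpha/(4H)} .$$

*If also $H\le\alpha^{-r}$, then $\kappa^*(H,\alpha)\asymp g(H,\alpha)\sqrt{\log(1/\alpha)}$, with constants depending only on $r$.*

The form of $g$ has a simple interpretation: a CLT provides about two degrees of freedom for variance estimation. For a $2\times2$ standard normal matrix $\Xi$ and a unit vector $\theta$, the event $|\theta'\Xi|\le\tau$ has probability of order $\tau^2$. The probability that it occurs for one of $H$ equally spaced directions is of order $\min\{H\tau^2,\tau\}$. Equating this to $\alpha$ gives $1/\tau=g(H,\alpha)$. The next subsection supplies the rigorous counterpart.

### 4.2 Hiding a Small Variance in a Gaussian Limit

Call a law on $\mathbb R^2$ *attainable* if some bounded strictly stationary sequence $\{f_t\}$, not necessarily ergodic, has $n^{-1/2}(f_1+\dots+f_n)$ distributed according to this law for every $n\ge1$. Finite mixtures of attainable laws are attainable.

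Let $\mathcal K$ be the closure of their nonnegative multiples under weak convergence together with convergence of second moments. It is a closed convex cone that is preserved by linear maps of $\mathbb R^2$. For measures, write $\mu\succeq\mu'$ if $\mu-\mu'\in\mathcal K$. Such inequalities can be chained, added, averaged and passed to limits.

For an integer $K\ge1$ put $\theta_h=(\cos(\pi h/K),\sin(\pi h/K))'$.

**Proposition 4.** *All centred normal laws belong to $\mathcal K$. There is an absolute constant $c_0\in(0,1/2]$ such that:*

*(a) $\mathcal N(\mathbf I)\succeq c_0\,\mathcal N(s\mathbf I)$ for $s\in[1/4,1/2]$.*

*(b) If $0<\tau\le1/K$, there are covariance matrices $\Sigma_h\le\mathbf I$ with $\theta_h'\Sigma_h\theta_h\le\tau^2$ such that*

$$\mathcal N(s\mathbf I)\succeq c_0\tau^2\sum_{h=1}^K\mathcal N(\Sigma_h)\qquad\text{for all }s\in[1/4,1].$$

We next attach a location error to the small-variance components. A *window sum* of length $n$ is a sum of $n$ consecutive terms, and it is *normalised* by dividing by $\sqrt n$. Distances between laws are quadratic Wasserstein distances. A *white noise* is centred, strictly stationary and serially uncorrelated.

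Let $\tau\le1/K$, $c_1=0.45c_0^2$ and $q=c_1K\tau^2$. Corresponding to the two cases of Proposition 3, put

$$a=1/16\ \text{ in case (i)},\qquad a=\tfrac12\sqrt{2\log(1/q)}\ \text{ in case (ii)}.$$

**Lemma 2.** *In either case and for every $\epsilon>0$, there exist*

- *a constant $A$,*
- *a geometrically mixing white noise $p_t\in\mathbb R^2$ with covariance $\mathbf I$,*
- *a bounded rotation-invariant vector $Y\in\mathbb R^2$ with $P(Y_1\ge a)\ge1/3$,*

*and, for every large $N$, a centred vector $(\xi_1,\dots,\xi_N)\in\mathbb R^{2N}$ with identity covariance, such that:*

*(a) Every normalised window sum of $\xi$ is within $\epsilon$ of $\mathcal N(\mathbf I)$.*

*(b) Every window sum of $\xi$ or $p$ of length $n$ has norm at most $\epsilon n+A$.*

*(c) Conditionally on an event of probability $q$, $\xi$ has the law of*

$$\Sigma_h^{1/2}p_t+R_t+Y/\sqrt N,\qquad t=1,\dots,N.$$

*Here $h$ is uniform on $\{1,\dots,K\}$ and independent of $p$, $Y$ is independent of $(h,p,R)$, and $E\sum_t|R_t|^2\le A$. In case (i), $R=0$.*

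### 4.3 From Partial Sums to Autocorrelations

Let $K\le H$. A *driver* is a random sequence $x_t\in\mathbb R^2$ with $|x_t|\le1/(4K)$. Given the driver, let $y$ be centred Gaussian with unit variances and

$$\operatorname{Cov}(y_t,y_{t-h}\mid x)=\theta_h'x_t\quad(1\le h\le K),\qquad \operatorname{Cov}(y_t,y_{t-h}\mid x)=0\quad(h>K).\tag{2}$$

**Lemma 3.** *(a) Let the driver be strictly stationary and ergodic, with absolutely summable autocovariances of sum $\Omega$, and let $n^{-1/2}\sum_{t\le n}(x_t-Ex_t)\xrightarrow{d}\mathcal N(\Omega)$. Then $y$ satisfies Assumption 1, with $\rho(h)=\theta_h'Ex_t$ and $b^*_{hh}\le\theta_h'\Omega\theta_h+3$ for $h\le K$. If $x$ is geometrically mixing, then $y$ is regular.*

*(b) Let $x,\tilde x$ be jointly defined drivers, possibly depending on $T$. If $\sum_{t\le T}|x_t-\tilde x_t|^2=O_p(1)$, the two laws of $(y_1,\dots,y_T)$ are mutually contiguous. If the sum is $o_p(1)$, their total variation distance tends to zero.*

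The proof of Proposition 3 puts blocks from Lemma 2 into one driver at ever lower frequencies. Property (a) preserves the CLT. Property (c) misleads the band at infinitely many sample sizes.

## 5 Conclusion

The consistency assumption plays different roles for the two kinds of bands in HPZ. The classical Bonferroni band can do without it. Robust bands can do so only at a cost governed, for small $\alpha$, by $\min\{\sqrt{H/\alpha},1/\alpha\}$.

The band (1) is meant to establish attainability and is too wide for routine use. We have not computed $c$ and $\alpha_0$, so the lower bound makes no numerical claim at conventional levels. Logarithmic gaps remain for the median width and for $H$ larger than every power of $1/\alpha$.

# Appendix: Proofs

## A.1 Proofs of Lemma 1 and Proposition 1

Take $\mu=0$. Expanding the centred products gives

$$\frac{\hat\gamma(0)}{\gamma(0)}\sqrt T\{\hat\rho(h)-\rho(h)\}=\frac1{\sqrt T}\sum_{t=1}^Tu_{h,t}-\frac{1-\rho(h)}{\gamma(0)}\sqrt T\,\bar y^2+o_p(1),$$

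and $\hat\gamma(0)\to\gamma(0)$ by ergodicity. For $h=1$ write the right side as $A_T-R_T+o_p(1)$.

The variables $A_T$ are centred and bounded in $L^2$, and $A_T-R_T$ has a centred normal limit. Hence $(A_T,R_T)$ is tight, and every limit point $(A,R)$ has $EA=E(A-R)=0$. Since $R\ge0$, this forces $R=0$. Moreover $\rho(1)<1$, since otherwise $u_{1,t}=0$ and $b^*_{11}=0$. Thus $\sqrt T\bar y^2=o_p(1)$, and Lemma 1 follows.

For Proposition 1, each square in $\hat b_{hh}$ converges almost surely to the corresponding square in $b_{hh}$. Fatou's lemma gives $\liminf\hat b_{hh}\ge b_{hh}$ almost surely. The CLT and Bonferroni's inequality complete the proof. ∎

## A.2 Proof of Proposition 2

**Estimated parameters.** Let $\mathbf U_j$ and $\varphi_k$ be computed from $\mathbf u_t$. By Lemma 1 and Assumption 1, uniformly in $t$,

$$|\hat{\mathbf u}_t-\mathbf u_t|\le O_p(T^{-1/4})\Big(1+\sum_{h=0}^Hy_{t-h}^2\Big).$$

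Hence $J^{-1}\sum_j|\hat{\mathbf U}_j-\mathbf U_j|^2=O_p(T^{-1/6})$. It follows that, uniformly in $k$ and $\omega$,

$$\tilde{\mathbf B}-J^{-1}\sum_j\mathbf U_j\mathbf U_j'=O_p(T^{-1/12}),\qquad|\hat\varphi_k(\omega)-\varphi_k(\omega)|\le k|\omega|\,O_p(T^{-1/12}).\tag{3}$$

In particular $\tilde{\mathbf B}$ is tight. By stationarity and Lemma 1, $E\hat\varphi_k(\omega)\to e^{-k\omega'\mathbf B^*\omega/2}$.

**Validity.** Let $G_T=\{\hat\Delta\le1/\log T\}$. The probability of noncoverage outside $G_T$ tends to zero. Take any subsequence along which $(\sqrt T(\hat{\boldsymbol\rho}-\boldsymbol\rho),\tilde{\mathbf B},1_{G_T})$ converges in law, say to $(Z,\Sigma,1_G)$. When integrated against any integrable function of $\omega$, $E[\hat\varphi_k(\omega);G_T^c]$ converges to the continuous function

$$\psi_k(\omega)=e^{-k\omega'\mathbf B^*\omega/2}-E[e^{-k\omega'\Sigma\omega/2};G].$$

Two positivity properties pass to this limit.

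First, $\hat\varphi_k(\omega)$ is the real part of the uncentred lag-$k$ sample autocovariance of $\exp\{i\omega'(\hat{\mathbf U}_1+\dots+\hat{\mathbf U}_j)\}$, $j\le J$. It is therefore positive semidefinite in $k$. (The same positivity underlies Berman's (1969) analysis of local times.) Thus $\sum_{|k|<m}(1-|k|/m)\psi_{|k|}(\omega)\ge0$. Letting $m\to\infty$ gives

$$E[\coth(\omega'\Sigma\omega/4);G]\le\coth(\omega'\mathbf B^*\omega/4).$$

Let $\omega\to0$ along the $h$th axis. Fatou's lemma yields

$$E[b^*_{hh}/\Sigma_{hh};G]\le1.\tag{4}$$

Second, $\hat\varphi_1$ is the Fourier transform of a nonnegative measure. Testing against nonnegative Schwartz functions shows that the same holds for $\psi_1$. So $\mathcal N(\mathbf B^*)$ dominates, as a measure, the mixture of normal laws with covariance $\Sigma$ taken over the event $G$.

Comparing even moments gives $E[(\omega'\Sigma\omega)^n;G]\le(\omega'\mathbf B^*\omega)^n$ for all $n$. Hence $\Sigma\le\mathbf B^*$ almost surely on $G$, and there $\max_hb^*_{hh}/\Sigma_{hh}\le\det\mathbf B^*/\det\Sigma$. Integrating $e^{-t|x|^2/2}$ against both measures and letting $t\to\infty$ gives $E[(\det\mathbf B^*/\det\Sigma)^{1/2};G]\le1$. Therefore

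$$E\big[\max_h(b^*_{hh}/\Sigma_{hh})^{1/2};G\big]\le1.\tag{5}$$

Put $g'=g(H,\alpha/2)$. By Bonferroni's and Markov's inequalities, (4) and (5),

$$P\big(G,\ |Z_h|\ge\kappa\Sigma_{hh}^{1/2}\text{ for some }h\big)\le\alpha/2+\min\{H/g'^2,1/g'\}=\alpha .$$

The portmanteau theorem now gives validity.

**Width.** At a regular process, $E|\sum_{t\le n}\mathbf u_t|^r\le C_rn^{r/2}$ for every $r>2$ (Yokoyama, 1980). By the covariance inequality for mixing sequences, $J^{-1}\sum_j\mathbf U_j\mathbf U_j'$ has bias $O(1/L)$ and variance $O(1/J)$, and $\operatorname{Var}\varphi_k(\omega)\le Ck/J$. Furthermore,

$$\Big|E\exp\Big(i\omega'n^{-1/2}\sum_{t\le n}\mathbf u_t\Big)-e^{-\omega'\mathbf B^*\omega/2}\Big|\le C(1+|\omega|^3)n^{-1/8}.$$

To see this, use alternating blocks of lengths about $n^{1/2}$ and $n^{1/4}$. Deleting the short blocks and the remainder costs $C|\omega|n^{-1/8}$. Making the long blocks independent costs less than any power of $n$. A third-order expansion then costs $C(|\omega|^2+|\omega|^3)n^{-1/4}$.

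Together with (3), these bounds give $\tilde{\mathbf B}\xrightarrow{p}\mathbf B^*$ and $\hat\Delta=O_p(T^{-1/24})$. ∎

## A.3 Proof of Proposition 4

Identify $\mathbb R^2$ with $\mathbb C$ and abbreviate $\mathcal N(s\mathbf I)$ to $\mathcal N(s)$. An *$(m,D)$-helix* is a strictly stationary sequence $v_t\in\mathbb C^m$ such that $|v_1+\dots+v_n|^2/n$ has the law of $D\le1$ for every $n$.

**Step 1: helices give inequalities.** For an $(m,D)$-helix, $s>0$ and $0\le r\le1$,

$$\mathcal N(sD)\succeq r^m\,\mathcal N(rsD).\tag{6}$$

Indeed, for $r<1$ the function $(2\pi s)^{-m}(e^{-|z|^2/(2s)}-e^{-|z|^2/(2rs)})$ on $\mathbb C^m$ is nonnegative and unitarily invariant; the second term is omitted if $r=0$. Restrict it to a ball, normalise it, and draw $\Xi$ from it independently of $v$. Then $f_t=\sum_l\Xi_lv_{l,t}$ is bounded and stationary, and all its normalised window sums have the law of $\sqrt D\,\Xi_1$. Letting the ball grow proves (6).

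**Step 2: curves give helices.** Let $F:[0,1]\to\mathbb C^m$ satisfy $|F(t)-F(t')|^2\le|t-t'|$, and extend it to $\mathbb R$ by constants. Draw $U$ uniformly from $[0,1/2]$ and, independently, $\log_4(1/\lambda)$ uniformly from $[k,2k]$. Put

$$v^{(k)}_t=\lambda^{-1/2}\{F(U+\lambda t)-F(U+\lambda(t-1))\}.$$

These variables are bounded by one. A time shift replaces $U$ by $U+\lambda$. Passing from $v_1^{(k)}$ to $n^{-1/2}\sum_{t\le n}v_t^{(k)}$ replaces $\lambda$ by $n\lambda$. Both operations change the law of $(U,\lambda)$ by $o(1)$ in total variation as $k\to\infty$. Every weak limit point of $v^{(k)}$ is therefore a helix.

**Step 3: two kinds of helices.** Hilbert's curve is $1/2$-Hölder and measure preserving. It maps the $4^j$ basic intervals of length $4^{-j}$ onto the $4^j$ dyadic squares of side $2^{-j}$ (Sagan, 1994). For two distinct such squares,

$$\int_Q\int_{Q'}|z-z'|^{-2}dz'\,dz\le C4^{-j},$$

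because the inner integral is at most $C\{1+\log(2^{-j}/\operatorname{dist}(z,\partial Q))\}$.

If $4^{-j}\le\lambda\le4^{1-j}$, then $t$ and $t+\lambda$ lie in distinct basic intervals at most four places apart. For any fixed multiple $F$ of the curve and $j\ge2$, this gives

$$\int_{4^{-j}}^{4^{1-j}}\int_0^{1/2}|F(t+\lambda)-F(t)|^{-2}dt\,d\lambda\le C.$$

Hence $\sup_kE|v_1^{(k)}|^{-2}<\infty$. Taking a small multiple and applying Fatou's lemma, we obtain a $(1,D_*)$-helix with

$$D_*\le1/2,\qquad E[1/D_*]<\infty.\tag{7}$$

For the second kind, let $\delta=m^{-5/6}$ and $\lambda_j=e^{j\delta}$, $j\in\mathbb Z$. Define

$$F_l(t)=\sum_{j\equiv l\ (\mathrm{mod}\ m)}(\delta/\lambda_j)^{1/2}(e^{i\lambda_jt}-1),\qquad l=1,\dots,m.$$

The increment of term $j$ over an interval of length $u$ has squared modulus $u\delta\,\Psi(j\delta+\log u)$, where $\Psi(x)=2e^{-x}(1-\cos e^x)\le4e^{-|x|}$. Since $|x|+|x+b|\ge(|x|+|b|)/2$, the cross terms in $|F(t+u)-F(t)|^2$ total at most $Cue^{-m\delta/4}$.

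For the diagonal terms we use Poisson summation, as in Berry and Lewis (1980). We have $\int\Psi=\pi$ and

$$\int\Psi(x)e^{-i\omega x}dx=-2\Gamma(-1-i\omega)\cos\{\pi(1+i\omega)/2\}=O(|\omega|^{-3/2})$$

by Stirling's formula. Thus $\delta\sum_j\Psi(j\delta+x)=\pi+O(\delta^{3/2})$ uniformly in $x$. Consequently $|F(t+u)-F(t)|^2=u\{\pi+O(m^{-5/4})\}$ uniformly in $t$ and $u>0$. After rescaling, Step 2 gives, for all large $j$, a $(2^j,D_j)$-helix with

$$e^{-\epsilon_j}\le D_j\le1,\qquad\epsilon_j=C2^{-5j/4}.$$

By (6) with $r=0$, $\mathcal N(1)=\lim_j\mathcal N(D_j)\in\mathcal K$. Linear maps give all other centred normal laws. In particular, coefficients of normal mixtures on the right of $\succeq$ may always be decreased.

**Step 4: a polynomial inequality.** Take $D_j,D_{j+1}$ independent. Apply (6) conditionally on one of them and then on the other:

$$\mathcal N(sD_j)\succeq e^{-2^j\epsilon_j}\mathcal N(sD_jD_{j+1})\succeq e^{-3\cdot2^j\epsilon_j}\mathcal N(e^{-\epsilon_j}sD_{j+1}).$$

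The outer inequality also holds with $D_j$ and $D_{j+1}$ interchanged. Since $\sum_j2^j\epsilon_j<\infty$, we may chain these inequalities between $j$ and infinity in both directions. For a sufficiently large fixed $j$, this gives $\beta,b\in[2^{-1/2},1]$ with

$$\mathcal N(s)\succeq\beta\,\mathcal N(bsD_j),\qquad\mathcal N(sD_j)\succeq\beta\,\mathcal N(bs)\qquad\text{for all }s>0.$$

For $r\le1/2$, insert (6) between these two:

$$\mathcal N(1)\succeq\beta\,\mathcal N(bD_j)\succeq\beta r^{2^j}\mathcal N(rD_j/b)\succeq\beta^2r^{2^j}\mathcal N(r).$$

With the absolute constant $\nu=2^j+1$, linear maps then give, for every $\Sigma$,

$$\mathcal N(\Sigma)\succeq r^\nu\mathcal N(r\Sigma),\qquad0<r\le1/2.\tag{8}$$

This proves (a).

**Step 5: comparison with Hilbert's curve.** Choose $\eta_0>0$ with $P(D_*\ge\eta_0)\ge1/2$. Applying (8) on this event gives

$$\mathcal N(D_*\Sigma)\succeq\tfrac12\eta_0^\nu\,\mathcal N(\eta_0\Sigma/2).\tag{9}$$

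Combine this with (6) for $m=1$. We obtain $\mathcal N(s)\preceq(C_1/s)\,\mathcal N(D_*)$ for $s\le\eta_0/2$, where $C_1=\eta_0^{1-\nu}$.

By (7), there is $\eta\in(0,\eta_0/2]$ with $C_1E[1/D_*;D_*<\eta]\le1/2$. Average $\mathcal N(s)$ over the law of $D_*$, using the last inequality for $s<\eta$ and (8) for $s\ge\eta$:

$$\mathcal N(D_*)\preceq\tfrac12\mathcal N(D_*)+\eta^{-\nu}\mathcal N(1).$$

Cancelling gives

$$\mathcal N(D_*)\preceq2\eta^{-\nu}\mathcal N(1).\tag{10}$$

**Step 6: many directions.** Let $\phi_\Lambda$ be the density of a $2\times2$ matrix $\Xi$ with independent $\mathcal N(\Lambda)$ columns. Put $\Lambda_h=(2\mathbf I+\tau^{-2}\theta_h\theta_h')^{-1}$.

If $e$ is a leading left singular vector of $\Xi$, then $|\theta_h'\Xi|^2\ge(\theta_h'e)^2|\Xi|^2/2$. The directions are equally spaced and $K\tau\le1$, so

$$\sum_{h=1}^Ke^{-|\theta_h'\Xi|^2/(2\tau^2)}\le2\sum_{l\ge0}e^{-l^2|\Xi|^2}\le2(1+1/|\Xi|).$$

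Since $\tau^2\det\Lambda_h^{-1}\le6$, it follows that

$$\tau^2\sum_h\phi_{\Lambda_h}(\Xi)\le C(1+1/|\Xi|)e^{-|\Xi|^2}\le C\sum_{j\ge0}2^je^{-4^j|\Xi|^2/2}\le C\sum_{j\ge0}8^{-j}\phi_{4^{-j}\mathbf I}(\Xi).$$

The difference between the two outer expressions is a nonnegative function of $\Xi\Xi'$. Repeat Step 1 with this function and $f_t=\Xi v_t$, where $v$ is the $(1,D_*)$-helix viewed in $\mathbb R^2$. The normalised sums have the law of $\sqrt{D_*}$ times the first column of $\Xi$. Using (6) with $m=1$ and then (10),

$$\tau^2\sum_h\mathcal N(D_*\Lambda_h)\preceq C\sum_j8^{-j}\mathcal N(4^{-j}D_*)\preceq C\sum_j2^{-j}\mathcal N(D_*)\preceq C\,\mathcal N(1).$$

Apply (9) on the left and multiply all covariances by $1/8$. By (8), $\mathcal N(s)\succeq8^{-\nu}\mathcal N(1/8)$ for $s\in[1/4,1]$. This proves (b) with $\Sigma_h=\eta_0\Lambda_h/16$. ∎

## A.4 Proof of Lemma 2

It suffices to obtain (a) and (b) with $C\epsilon$ in place of $\epsilon$. Below, $Z,Z_0,Z_1,\dots$ are independent standard normal vectors in $\mathbb R^2$.

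**Ingredients.** Let $\chi(z)$ be $z$ truncated radially at a large radius, multiplied by a constant at least one so that $\chi(Z)$ has covariance $\mathbf I$. Take the radius so large that $E|\chi(Z)-Z|^2\le\epsilon^2$.

An *$\ell$-grid* is a stationary renewal process on $\mathbb Z$ whose gaps equal $\ell$ or $\ell+1$ with equal probability. It cuts $\mathbb Z$ into blocks. Filling the blocks independently, with a law depending only on their length, gives a stationary and geometrically mixing sequence. This is because the time to the next cut is a finite irreducible aperiodic Markov chain.

Let $G_t$ be iid $\mathcal N(\mathbf I)$. On a block of length $l$ of an independent $\ell$-grid, write $G_t=V/\sqrt l+G_t^\perp$, where $G^\perp$ sums to zero over the block. Set

$$p_t=\chi(V)/\sqrt l+\sqrt{2l-2}\;G_t^\perp/|G^\perp|.$$

Then $p$ is a white noise with covariance $\mathbf I$. The covariance operator of $p-G$ has norm at most $\max\{\epsilon^2,1/(\ell-1)\}$, which is $\epsilon^2$ for large $\ell$. Complete blocks sum to $O(\sqrt l)$. So for any prescribed $\epsilon'\le\epsilon$, a large $\ell$ makes all window sums of $p$ at most $\epsilon'n+A$ in norm.

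A sequence with an attainable law is centred, and its autocovariance matrices at nonzero lags are antisymmetric. Reversing time with probability $1/2$ makes it a white noise. Now let $\mu_i\in\mathcal K$ be an absolutely continuous probability law. After a small linear correction, there is a white noise $r^{(i)}$ with exactly the covariance of $\mu_i$ whose normalised window sums are within $\epsilon$ of $\mu_i$. Its window sums are uniformly $O(\sqrt n)$, hence at most $\epsilon'n+A$ after enlarging $A$.

**Case (i).** Let $\Lambda$ have period $1/2$ and equal $1/4+|x|$ on $[-1/4,1/4]$. Let $\Theta$ be uniform on that interval and put

$$v(u)=\Lambda(\Theta+\min\{u,1\}/40).$$

For each $u\ge0$, $v(u)$ is uniform on $[1/4,1/2]$. On the event $\mathcal L=\{0\le\Theta\le9/40\}$, of probability $0.45$, we have $v(u)=v(0)+u/40$ for $u\le1$.

Given $\Theta$, let $\gamma_\Theta(d)$ be half the central second difference of $n\mapsto|n|v(|n|/N)$. Then $\gamma_\Theta(0)\in[1/4,1/2]$. The sum $\sum_{d\ne0}|\gamma_\Theta(d)|$ is at most the total variation of the derivative of $uv(u)$ on $(0,\infty)$. This is at most $5/40\le\gamma_\Theta(0)/2$: the linear pieces contribute $2/40$, a reflection at most $2/40$, and the kink at $u=1$ contributes $1/40$.

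The binomial series therefore gives a symmetric convolution square root $k_\Theta$ of $\gamma_\Theta$ with $\|k_\Theta\|_1\le2^{-1/2}(2-2^{-1/2})<1$. Given $\Theta$, normalised window sums of $k_\Theta*G$ have law $\mathcal N(v(n/N)\mathbf I)$.

Let $D'$ have the law of $v(0)$ given $\mathcal L$. Proposition 4 provides probability laws $\mu_1,\mu_2\in\mathcal K$ with

$$\mathcal N(\mathbf I)=c_0\,\mathcal N(v(0)\mathbf I)+(1-c_0)\mu_1,$$

$$\mathcal N(D'\mathbf I)=c_0\tau^2\sum_h\mathcal N(\Sigma_h)+(1-c_0K\tau^2)\mu_2 .$$

Using independent ingredients, define $\xi$ as follows.

- With probability $1-c_0$, take $\xi=r^{(1)}$. Otherwise draw $\Theta$.
- Off $\mathcal L$, take $\xi=k_\Theta*p$.
- On $\mathcal L$, take $\xi_t=f_t+\chi(Z)/\sqrt{40N}$. Here $f=\Sigma_h^{1/2}p$ with probability $c_0\tau^2$ for each $h$, and $f=r^{(2)}$ otherwise.

Consider a normalised window sum of length $n\le N$. Replace $p$ by $G$, $\chi(Z)$ by $Z$, and the normalised sums of $r^{(i)}$ by draws from $\mu_i$. This preserves the covariance and moves the law by at most $C\epsilon$. Given $\mathcal L$, the new law is $\mathcal N((D'+n/(40N))\mathbf I)$. Overall it is

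$$(1-c_0)\mu_1+c_0\,\mathcal N(v(n/N)\mathbf I)=\mathcal N(\mathbf I).$$

This proves (a). The autocovariance matrices of $\xi$ are symmetric, so the covariances of window sums determine them, and $\xi$ has identity covariance. Property (b) holds for large $N$ because $\|k_\Theta\|_1<1$.

Property (c) holds with $Y=\chi(Z)/\sqrt{40}$ and $R=0$. A standard normal variable exceeds $\sqrt{40}/16$ with probability above $0.34$, so $P(Y_1\ge1/16)\ge1/3$ for a large truncation radius.

**Case (ii).** Write $\mathcal N(\mathbf I)=(q/K)\sum_h\mathcal N(\Sigma_h)+(1-q)\mu_3$ with $\mu_3\in\mathcal K$. The event $\{|Z_0|>2a\}$ has probability $q$. On it let $f=\Sigma_h^{1/2}p$ with $h$ uniform, and off it let $f=r^{(3)}$. Here $h,p,r^{(3)}$ and the $Z_j$ are independent. Then $f$ is a white noise with covariance $\mathbf I$, uncorrelated with every $\chi(Z_j)$. Its normalised window sums are within $C\epsilon$ of $\mathcal N(\mathbf I)$.

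Use the orthonormal basis $e_0=N^{-1/2}$ and $e_j(t)=\sqrt{2/N}\cos\{\pi j(t-1/2)/N\}$, $1\le j<N$. For a large integer $M$, let $\vartheta(x)$ equal $\pi/2$ for $x\le M$, vanish for $x\ge M^2$, and be linear in $\log x$ in between. Define

$$\xi=\sum_{j<N}\big\{\cos\vartheta(j)\,\langle f,e_j\rangle+\sin\vartheta(j)\,\chi(Z_j)\big\}e_j .$$

This vector has identity covariance.

Let $\iota$ be the indicator of a window of length $n$, divided by $\sqrt n$. Put $\iota_j=\langle\iota,e_j\rangle$ and $x=N/n$. Summing cosines gives $\iota_j^2\le2\min\{1/x,x/j^2\}$, so

$$\sum_j\iota_j^2\{\vartheta(j)-\vartheta(x)\}^2\le C/\log^2M.$$

Thus $\langle\xi,\iota\rangle$ is within $C(\epsilon+1/\log M)$ in $L^2$ of

$$\cos\vartheta(x)\,\langle f,\iota\rangle+\sin\vartheta(x)\sum_j\iota_jZ_j .$$

For $x\le M$ this is standard normal. For $x>M$, replace $Z_0$ in the last sum by an independent copy, at an $L^2$ cost of $C/\sqrt M$. The two terms are then independent. Choosing $M$ large proves (a).

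Only indices $j\le M^2$ contribute to $\xi-f$. Summation by parts gives $\max_t|\xi_t-f_t|\le C_M\epsilon'+o(1)$ as $N\to\infty$. Choosing $\epsilon'$ after $M$ proves (b).

For (c), take the truncation radius above $2a$, and let $Y$ have the law of $\chi(Z_0)$ given $|Z_0|>2a$. It is rotation invariant with $|Y|\ge2a$, so $P(Y_1\ge a)\ge1/3$. The remainder $R$ is a function of $h$, $p$ and $(Z_j)_{j\ge1}$, and $E\sum_t|R_t|^2\le4(M^2+1)$. ∎

## A.5 Proof of Lemma 3

Put $c_{h,t}=\theta_h'x_t$ and let $\varepsilon_{h,t}$ be iid standard normal, independent of $x$. The process (2) can be realised as

$$y_t=\Big\{1-\sum_{h=1}^K(|c_{h,t}|+|c_{h,t+h}|)\Big\}^{1/2}\varepsilon_{0,t}+\sum_{h=1}^K\Big\{\operatorname{sgn}(c_{h,t})|c_{h,t}|^{1/2}\varepsilon_{h,t}+|c_{h,t+h}|^{1/2}\varepsilon_{h,t+h}\Big\}.$$

It therefore inherits stationarity, ergodicity and geometric mixing from $x$. Every finite conditional covariance matrix $V$ of $y$ has eigenvalues in $[1/2,3/2]$. In particular $\bar y=O_p(T^{-1/2})$.

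(a) The vector $E[\mathbf w_t\mid x]=(1,c_{1,t},\dots,c_{K,t},0,\dots,0)'$ is affine in $x_t$. Given $x$, the remainder $\mathbf w_t-E[\mathbf w_t\mid x]$ is centred and $(H+K)$-dependent, with uniformly bounded fourth moments. By the ergodic theorem, the conditional covariance of its normalised sum converges almost surely to a constant matrix $\mathbf C_0$.

The CLT for $m$-dependent variables (Berk, 1973) makes this sum conditionally asymptotically $\mathcal N(\mathbf C_0)$, and thus asymptotically independent of the driver's sum. Hence $\mathbf w_t$ satisfies the CLT with its long-run covariance matrix, whose series converges absolutely. The delta method gives the CLT for $\hat{\boldsymbol\rho}$.

For a symmetric matrix $Q$, $\operatorname{Var}(y'Qy\mid x)=2\operatorname{tr}(QVQV)$ lies between $|Q|^2/2$ and $9|Q|^2/2$. Therefore $\beta'\mathbf C_0\beta$ lies between $1/2$ and $9/2$ times $\beta_0^2+\frac12\sum_{h\ge1}\beta_h^2$. So $\mathbf B^*$ is positive definite, and

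$$b^*_{hh}\le\theta_h'\Omega\theta_h+\tfrac92\big(\tfrac1{16}+\tfrac12\big)\le\theta_h'\Omega\theta_h+3.$$

(b) The eigenvalues $\lambda_i$ of $V^{-1/2}\tilde VV^{-1/2}$ lie in $[1/3,3]$. The conditional Kullback–Leibler divergence thus satisfies

$$\mathrm{KL}=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le C|V-\tilde V|^2\le CK\sum_{t\le T}|x_t-\tilde x_t|^2.$$

Pinsker's inequality gives the total variation statement. Contiguity follows from $\tilde P(E\mid\tilde x)\log\{1/P(E\mid x)\}\le\mathrm{KL}+\log2$ and symmetry. ∎

## A.6 Proof of Proposition 3

For $\alpha\le c_1/30$ set

$$K=\min\{H,\lfloor c_1/(30\alpha)\rfloor\},\qquad\tau^2=30\alpha/(c_1K),\qquad\sigma=1/\tau .$$

Then $K\tau\le1$, $q=30\alpha$, and $\sigma$ is at least an absolute constant times $g(H,\alpha)$. For suitable $c$ and $\alpha_0$, the width threshold in (i) or (ii) is at most $\sigma a/12$, with $a$ as in the corresponding case of Lemma 2.

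**Step 1: the driver.** At stage $k\ge1$ apply Lemma 2 with $\epsilon_k=2^{-k}\tau/(32K)$, and call the resulting constant $A_k$. For a sample size $T_k$ to be chosen, let $\xi^{(k)}$ fill a $6T_k$-grid with independent blocks from that lemma. Different stages are independent. Each $\xi^{(k)}$ is a geometrically mixing white noise with covariance $\mathbf I$. Its normalised window sums are within $\epsilon_k$ of $\mathcal N(\mathbf I)$, because squared coupling errors add over independent centred pieces.

Put $\zeta^{(0)}=0$ and $\zeta^{(1)}=\xi^{(1)}$. At each stage $k\ge2$ append to this list the $k^2$ sequences

$$\cos\Big(\frac{\pi l}{2k^2}\Big)\xi^{(k-1)}+\sin\Big(\frac{\pi l}{2k^2}\Big)\xi^{(k)},\qquad l=1,\dots,k^2.$$

Let $i_k$ be the last index of stage $k$, so that $\zeta^{(i_k)}=\xi^{(k)}$. Set $n_0=T_0=1$. For the indices $i$ of stage $k$, choose integers

$$n_i\ge4^i\max\{n_{i-1},\,T_{k-1},\,A_k/\epsilon_k\}.$$

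Let $\pi_i$ be the uniform probability kernel on $\{-n_i,\dots,n_i\}$.

Step 3 will choose $T_k\ge n_{i_k}$ and a shift $s_k$ in the centred disc $\mathcal D_k$ of radius $2^{-k}/(8KT_{k-1})$. Define

$$x^{(k)}=s_1+\dots+s_k+\sigma\sum_{i\le i_k}\pi_i*(\zeta^{(i)}-\zeta^{(i-1)}).$$

A window of length $n$ meets at most $2+n/(6T_k)$ blocks of $\xi^{(k)}$. By Lemma 2(b), every average $\pi_i*\xi^{(k)}$ occurring here is therefore bounded by $2\epsilon_k$. Over all stages, the coefficients of these averages have absolute sum two. Hence $|x_t^{(k)}|\le(1-2^{-k})/(4K)$, and $x^{(k)}$ converges uniformly to a driver $x$. This driver is stationary and ergodic, being a factor of a product of mixing systems.

**Step 2: Assumption 1 holds for all such choices.** Let $d_i$ be the coefficient vector of $\zeta^{(i)}-\zeta^{(i-1)}$ with respect to $\xi^{(1)},\xi^{(2)},\dots$. Then $|d_i|\le1$, $\sum_i|d_i|^2<\infty$ and $|d_1+\dots+d_i|=1$.

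The first $i$ terms of the filtered sum have autocovariances $\Gamma_i\mathbf I$, where $\Gamma_i=\sum_{j,l\le i}\langle d_j,d_l\rangle\,\pi_j*\pi_l$. This sequence sums to one. For $i\ge2$ we have $2\sum_{l<i}\langle d_i,d_l\rangle=-|d_i|^2$, so

$$\Gamma_i-\Gamma_{i-1}=|d_i|^2(\pi_i*\pi_i-\pi_i)+2\sum_{l<i}\langle d_i,d_l\rangle(\pi_i*\pi_l-\pi_i).$$

Its $\ell^1$ norm is at most $2|d_i|^2+2i4^{-i}$, which is summable. Thus $x$ has absolutely summable autocovariances with sum $\sigma^2\mathbf I$.

Given a large $n$, choose $i$ with $2^{-i}n_i\le n<2^{-i-1}n_{i+1}$, and let $\iota=n^{-1/2}1_{[1,n]}$. Then

$$|\pi_l*\iota-\iota|\le2\sqrt{n_l/n}\le2^{1-i/2}\quad(l<i),\qquad|\pi_l*\iota|\le\sqrt{n/n_l}\le2^{-l/2}\quad(l>i).$$

Hence $\sigma^{-1}\langle x-Ex,\iota\rangle$ differs from $\langle\zeta^{(i-1)},\iota\rangle$ by at most $C(i2^{-i/2}+|d_i|)$ in $L^2$. If $i-1$ belongs to stage $k$, the latter variable is within $\epsilon_{k-1}$ of $\mathcal N(\mathbf I)$. So $x$ obeys the CLT along the full sequence $n\to\infty$. By Lemma 3(a), the associated $y$ satisfies Assumption 1. It has standard normal marginals and $\rho(h)=0$ for $h>K$.

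**Step 3: choice of $T_k$ and $s_k$.** Fix the earlier stages and the lengths $n_i$, $i\le i_k$. We can write

$$x^{(k)}=x'+s_k+\sigma\,\Pi*\xi^{(k)},$$

where $x'$ involves only earlier noises and shifts, and $\Pi$ is a probability kernel supported on $[-n_{i_k},n_{i_k}]$. Each earlier noise enters $x'$ through a finite filter whose coefficients sum to zero. Thus $x'$ has long-run covariance zero.

Let $p$ be the noise from Lemma 2 at stage $k$, independent of $x'$. For $h\le K$ and $s\in\mathcal D_k$ consider the comparison driver

$$x^{h,s}=x'+s+\sigma\,\Pi*\Sigma_h^{1/2}p .$$

It does not depend on $T_k$ and obeys the same bound as $x^{(k)}$. It is geometrically mixing, so it satisfies the CLT (Ibragimov, 1962), with long-run covariance $\sigma^2\Sigma_h$. By Lemma 3(a), its observed process is regular with $b^*_{hh}\le4$.

Put $\ell_T=\sigma a/(3\sqrt T)$, and call $I_{h,T}$ *short* if its length is at most $\ell_T$. Under $x^{h,s}$, the probability that $I_{h,T}$ is short has lower limit at least $1/2$ in case (i) and tends to one in case (ii).

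Now let $T_k=T\to\infty$ and draw $s_k$ uniformly from $\mathcal D_k$. With probability at least $1/2$, the interval $[1-T,2T]$ lies in a single block of $\xi^{(k)}$, whose length $N$ is at most $7T$. Let $E$ be the event that this happens and that the block is of the form in Lemma 2(c). Then $P(E)\ge q/2$. Given $E$, on $\{1,\dots,T\}$ we have

$$x^{(k)}=x^{h,s}+\sigma\,\Pi*R,\qquad s=s_k+\sigma Y/\sqrt N .$$

Because $Y$ is bounded and $\mathcal D_k$ is fixed, we may treat $s$ as uniform on $\mathcal D_k$ and independent of all other ingredients. This changes the joint law by $o(1)$ in total variation, and for large $T$ the driver remains bounded by $1/(4K)$. After this change, $Y$ is independent of $h$, $s$, $N$ and the sample.

The probability that $I_{h,T}$ is short is now at least $1/2-o(1)$. In case (i) this follows from $R=0$ and Fatou's lemma over $(h,s)$. In case (ii) it follows from $\sum_{t\le T}|(\Pi*R)_t|^2=O_p(1)$, Lemma 3(b) and dominated convergence.

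The lag-$h$ autocorrelation under $x^{(k)}$ is

$$\rho_k(h)=\theta_h'(s_1+\dots+s_{k-1}+s)-\sigma\,\theta_h'Y/\sqrt N .$$

Each of the events $\theta_h'Y\ge a$ and $\theta_h'Y\le-a$ has probability at least $1/3$. They place $\rho_k(h)$ in two half-lines at least $2\ell_T$ apart. A short interval has distance at least $\ell_T/2$ from one of these half-lines. Therefore, averaged over $s_k$,

$$P\Big\{\max_{h\le K}\operatorname{dist}(\rho_k(h),I_{h,T})\ge\ell_T/2\Big\}\ge\frac q2\cdot\frac12\cdot\frac13-o(1)=2.5\alpha-o(1).\tag{11}$$

Choose $T_k$ large and then a deterministic $s_k\in\mathcal D_k$ for which the probability in (11) is at least $2\alpha$.

**Step 4: later stages do not interfere.** For $i>i_k$ we have $n_i\ge4^iT_k$, and $\sum_{l>k}|s_l|\le1/T_k$. Hence

$$\Big(E\sum_{t\le T_k}|x_t-x^{(k)}_t|^2\Big)^{1/2}\le T_k^{-1/2}+\sigma\sum_{i>i_k}2^{-i}\to0 .$$

By Lemma 3(b), the samples of size $T_k$ under $x$ and under $x^{(k)}$ have total variation distance $o(1)$. Also $|\rho(h)-\rho_k(h)|\le1/T_k=o(\ell_{T_k})$. Under the single process driven by $x$, the band therefore misses $\boldsymbol\rho$ at sample size $T_k$ with probability at least $2\alpha-o(1)$. ∎
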